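# The Devil is in the Signs: GLU Can Learn Exponentially Faster than Every Smooth non-GLU Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated Linear Units (GLU) train better than non-gated feed-forward blocks. A recent explanation is that gating improves the conditioning of the neural tangent kernel (NTK), but it applies only while the features stay fixed. We prove a much larger advantage in the feature-learning regime. The task is a sparse parity on $d$ bits in which a small fraction of the examples is partly masked. Trained by plain minibatch SGD on all layers, a two-layer SwiGLU or GEGLU network of polynomial width reaches vanishing test loss in $O(\log d)$ steps. A non-gated two-layer network with **any** smooth activation, trained in the same way, makes no progress on the parity for $d^{\Omega(1)}$ steps. For GELU and SiLU this exponent can be made arbitrarily large. The cause is a sign constraint: a non-gated neuron amplifies only features whose curvature has one sign, whereas a gated neuron amplifies both kinds and can then combine them.

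## 1. Introduction

Many current language models build their feed-forward blocks from the gated map

$$\mathrm{GLU}_\phi(x)=(Px)\odot\phi(Wx)$$

of Dauphin et al. (2017) and Shazeer (2020). Lyu et al. (2026) ask why it works so well. For two-layer networks, they find that gating a ReLU lowers the NTK condition number by a factor of order $d$. Their experiments suggest that the benefit lies in optimization rather than in the generalization gap. They leave the behavior outside the kernel regime open.

Two questions follow. *(1) Does gating help when the network has to learn features? (2) Is the benefit due to gating itself, or could a better non-gated activation provide it?* Expressivity cannot settle the second question. If $\Phi'=\phi$, then

$$(p^\top x)\,\phi(w^\top x)=\lim_{\epsilon\to0}\frac{\Phi((w+\epsilon p)^\top x)-\Phi(w^\top x)}{\epsilon},$$

so two non-gated neurons can imitate a gated one. An advantage over all activations has to come from training.

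We show that **there is a task on which SGD trains a GLU network in logarithmically many steps, but needs polynomially many steps for every smooth non-gated activation.** All layers are trained together, on the square loss, with a constant step size, at finite width and finite batch size. To our knowledge, this is the first exponential separation between the training times of gated and non-gated networks.

We make three contributions.

- We prove that SwiGLU and GEGLU networks learn masked parity in $O(\log d)$ steps, from $O(d^{1+\nu}\log d)$ samples for any fixed $\nu>0$ (Sec. 3).
- We prove a polynomial lower bound on the number of steps for every smooth non-gated activation, although every non-polynomial activation can represent the target at constant width (Sec. 3).
- We identify the mechanism. The *learned* NTK is well conditioned on the task only for GLU (Sec. 4). On a large fixed sample, the whole difference lies in the training error (Sec. 5).

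## 2. Preliminary

### 2.1 GLU and non-GLU Networks

We use the mean-field scaling $f_\Theta(x)=\frac1m\sum_{j=1}^m\psi(x;\theta_j)$, with neurons

$$\psi(x;a,w,b)=a\,\sigma(w^\top x+b)\quad\textbf{(non-GLU)},\qquad \psi(x;v,p,w)=v\,(p^\top x)\,\phi(w^\top x)\quad\textbf{(GLU)}.$$

The activation $\sigma$ is any *smooth* function, meaning that $\sigma\in C^\infty$ and that $\sigma$ and each of its derivatives grow at most polynomially. This includes GELU, SiLU, softplus, tanh, polynomials, $z\phi(z)$ and the function $\Phi$ above.

The gate $\phi$ is SiLU (SwiGLU) or GELU (GEGLU). In both cases

$$\phi(z)=\frac z2+\int_{\mathbb R}\frac{1-\cos\tau z}{\tau^2}\,\omega(\tau)\,d\tau, \tag{1}$$

where $\omega$ is positive and decays exponentially. Indeed, $\phi(z)=zF(z)$ for the logistic or normal distribution function $F$. The Fourier transform of $\phi''$ is $2\pi\omega=\chi-\tau\chi'$, where the characteristic function $\chi$ is $\pi\tau/\sinh\pi\tau$ or $e^{-\tau^2/2}$. Both are positive and decreasing in $|\tau|$.

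**Initialization.** The following draws are all independent.

- *GLU.* The weight $v_j$ and the entries of $\sqrt d\,w_j$ are uniform signs, and $p_j=0$.
- *Non-GLU.* The pair $(a_j,b_j)$ has any fixed, finitely supported law invariant under $a\mapsto-a$. The entries of $\sqrt d\,w_j$ are uniform signs. If $\sigma'$ is bounded, they may instead have any fixed bounded symmetric law of variance one, such as a uniform or truncated normal law.

Call the non-GLU model *nondegenerate* if $a\,\mathbb E_{Z\sim\mathcal N(0,1)}\sigma''(Z+b)\ne0$ for some $(a,b)$ in the support. By (1), GELU and SiLU with $a=\pm1$ and $b=0$ are nondegenerate.

### 2.2 Masked Parity

Fix $k\ge3$ and $\alpha\in(0,1)$. Let $S=S_+\cup S_-\cup\{i_0\}\subset[d]$ be a disjoint union with $|S_\pm|=k$, unknown to the learner. To sample from the data distribution $\mathcal D$, draw $x$ uniformly from $\{\pm1\}^d$. Then:

- with probability $1-\alpha$, keep $x$ and give it the label $\prod_{i\in S}x_i$;
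- with probability $\alpha/2$, set the coordinates in $S\setminus S_+$ to zero and give the label $+1$;
- with probability $\alpha/2$, set the coordinates in $S\setminus S_-$ to zero and give the label $-1$.

For any $i_\pm\in S_\pm$, the label equals

$$y=g+h,\qquad g(x)=x_{i_+}^2-x_{i_-}^2,\qquad h(x)=\prod_{i\in S}x_i .$$

The easy part $g$ is supported on the masked inputs and points to the relevant coordinates. The parity $h$ is supported on the other inputs.

The test loss is $\mathcal L_{\mathcal D}(f)=\frac12\mathbb E(f-y)^2$, so the zero predictor has loss $\frac12$. If $\sigma$ is not a polynomial, $N$ neurons can interpolate any values at $N$ points (Pinkus, 1999, Thm. 5.1). Hence $3^{2k+1}$ non-gated neurons suffice to represent $y$ exactly.

### 2.3 Training

Each step draws $B$ fresh examples and updates every parameter:

$$\theta_j(t+1)=\theta_j(t)+\frac\eta B\sum_{i=1}^B\big(y(x^{(i)})-f_t(x^{(i)})\big)\nabla\psi(x^{(i)};\theta_j(t)). \tag{2}$$

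Here $f_t=f_{\Theta(t)}$. This is SGD with learning rate $\eta m$, and $B=\infty$ means population gradient descent. For a fixed $\nu>0$ we assume

$$d^{\nu}\le m\le d^{O(1)},\qquad B\ge d^{1+\nu}. \tag{3}$$

Constants $C,c>0$ never depend on $d,m,B,t$ or $j$. "With high probability" means with probability tending to one as $d\to\infty$.

## 3. Optimization in the Feature-Learning Regime: GLU is Exponentially Faster

### 3.1 The Separation

**Theorem 3.1.** *Fix $k$, $\alpha$ and one of the models of Sec. 2.1. There is $\eta_0>0$ such that, for every fixed $\eta\in(0,\eta_0]$ and under (3), the following holds with high probability.*

*1) For the SwiGLU and GEGLU models, if $\nu\le1$, then*

$$\mathcal L_{\mathcal D}(f_t)\le Cd^{-\nu/2}\qquad\text{for all }\ C\log d\le t\le d^{\nu/12}.$$

*2) For the non-GLU model with any smooth activation, if $\nu\le1$, then*

$$\mathcal L_{\mathcal D}(f_t)\ge\frac{1-\alpha}2-Cd^{-\nu/4}\qquad\text{for all }\ t\le d^{\nu/12}.$$

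*If the model is nondegenerate, this holds for every $\nu\le k-2$.*

Condition (3) stays true when $\nu$ is decreased, so the two parts may use different values of $\nu$. For example, take $m=B=d^k$. Then SwiGLU needs $O(\log d)$ steps, while a nondegenerate GELU or SiLU network needs more than $d^{(k-2)/12}$ steps.

Since $\alpha$ can be arbitrarily small, the non-GLU loss can be arbitrarily close to that of the zero predictor. The lower bound holds at every polynomial width, so it covers comparisons at equal parameter count. Rescaling the input and output of $\sigma$ shows that it also covers any constant output multiplier, initialization scale, and ratio of learning rates between the two layers.

### 3.2 Proof Sketch of Theorem 3.1

The proof has three steps. It is given in full in Apps. B–E.

**1) Reducing to two residuals.** The symmetry group of the task has two orbits on the inputs. Averaging a network over this group projects it onto $\mathrm{span}\{g,h\}$. This gives reference dynamics driven by two scalar residuals, whatever the activation.

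**2) Solving the reference dynamics.** Both models leave the initial plateau after $O(\log d)$ steps, unless the non-GLU model is degenerate and stays there. In the non-GLU model, the residual of $g$ is summable from then on. This leaves each neuron with weights $O(d^{-1/2})$ on one of the two blocks. The GLU model reduces to a five-dimensional system, which converges to zero loss by a length estimate.

**3) Returning to SGD.** During the plateau, we measure errors relative to the growing signal. Afterwards, the expansion rates of the dynamics are summable. SGD therefore follows the reference dynamics for polynomially many steps.

### 3.3 An Intuitive View: Gating Removes a Sign Constraint

Let the subscripts $+$, $-$ and $\perp$ denote restriction to $S_+$, $S_-$ and $[d]\setminus S$. Early in training, each neuron ascends its correlation with $g$. To second order in the weights on $S_+\cup S_-$, this correlation is

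$$\begin{aligned}&\tfrac{\alpha}4\,a\,\mathbb E\big[\sigma''(w_\perp^\top x_\perp+b)\big]\,\big(|w_+|^2-|w_-|^2\big)&&\textbf{(non-GLU)},\\ &\tfrac{\alpha}4\,v\,\big(p_+^\top w_+-p_-^\top w_-\big)&&\textbf{(GLU)}.\end{aligned} \tag{4}$$

In the first line, the activation enters through a single scalar. Whatever its sign, one block grows and the other shrinks. The network finds both blocks, but it stores them in different neurons. A neuron that depends on only one block is uncorrelated with the parity, and so are its first $k-1$ derivatives.

In the second line, each block is a saddle in $(p,w)$. The neuron sets $p_+\approx vw_+$ and $p_-\approx-vw_-$, and both blocks grow. **The linear branch absorbs the sign, so a single gate collects both blocks.** The parity then exerts a force of constant size on the weight $p_{i_0}$.

## 4. Training Dynamics: From Learned Features to Condition Numbers

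Let $K_t$ be the operator on $L^2(\mathcal D)$ with kernel $\frac1m\sum_j\nabla\psi(x;\theta_j(t))^\top\nabla\psi(x';\theta_j(t))$. This is the NTK at step $t$. Its conditioning on the task is $\lambda_{\max}(K_t)/\Lambda_t$, where

$$\Lambda_t=\min\{\langle F,K_tF\rangle: F\in\mathrm{span}\{g,h\},\ \|F\|=1\}.$$

**Corollary 4.1.** *In the setting of Theorem 3.1, let $\beta=\min\{1/2,\nu/4\}$. With high probability, the following holds for all $t\le d^{\nu/12}$.*

*1) Both models have $\lambda_{\max}(K_t)\le C$ and $\Lambda_0\le Cd^{-2k}$.*

*2) The GLU model has $\Lambda_t\ge c$ once $t\ge C\log d$.*

*3) The non-GLU model has $\Lambda_t\le Cd^{-2\beta(k-1)}$. Moreover, any readout $\sum_j\tilde a_j\,\sigma(w_j(t)^\top x+b_j(t))$ with loss at most $(1-\alpha)/4$ has $\sum_j|\tilde a_j|\ge cd^{\beta k}$.*

*4) A nondegenerate non-GLU model has $\|f_t-g\|\le Cd^{-\nu/4}$ once $t\ge C\log d$.*

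Both initial kernels are thus badly conditioned on the parity, and the separation is created by training. A nondegenerate non-gated network fits the easy part as fast as the gated one. The features it learns in doing so do not give access to the hard part.

## 5. Generalization Gap Analysis

The separation persists when the data are reused.

**Corollary 5.1.** *Replace (2) by full-batch gradient descent on a fixed sample of $n\ge d^{C}$ independent examples, with $C$ large enough. Then Theorem 3.1 and Corollary 4.1 still hold. For both models, with high probability, the training and test losses differ by at most $d^{-(1+\nu)/2}$ at all steps $t\le d^{\nu/12}$.*

On this task, then, the advantage of GLU lies entirely in the training error. This agrees with the experiments of Lyu et al. (2026).

## 6. Conclusion

Gating can shorten training exponentially, and in our setting no smooth activation can replace it. A gated neuron combines features of opposite curvature, which non-gated neurons keep apart.

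The result is a separation on a designed task, and it uses the exact balance between the two masks. It does not say that GLU is faster on every task, or that a non-gated network never learns this one. It is asymptotic, and we have not optimized the exponents. The proof does not cover the nonsmooth ReLU and ReGLU, untruncated Gaussian initialization, subpolynomial widths, large steps, adaptive optimizers or deeper networks. Whether the same sign constraint matters in language models is an empirical question that we leave open.

# Appendix

## A. Related Works

### A.1 Theory of GLU

The closest work is Lyu et al. (2026), whose gain is polynomial and concerns the initial kernel. Queiruga (2026) derives one-dimensional approximation rates $m^{-3}$ for ReGLU and $m^{-2}$ for ReLU. Both compare a gate with its own ungated activation, and neither analyzes feature learning. Theorem 3.1 compares a gate with all smooth activations along the actual SGD trajectory.

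### A.2 Parities and Neuron Specialization

Sparse parities are a standard test of feature learning (Barak et al., 2022), and low-degree parts of a target can lead SGD to its high-degree parts (Abbe et al., 2023a). Daniely and Malach (2020) and Abbe et al. (2023b) mix in inputs that reveal the support, and show that non-gated networks can exploit them. Our task borrows this idea, but reveals the support through a quadratic form with both signs.

Logarithmic escape from a quadratic saddle is familiar from Ben Arous et al. (2021). Specialization according to the sign of the output weight appears in the analysis of XOR by Glasgow (2024). Boursier and Flammarion (2025) show that early alignment can trap ReLU networks under small initialization. Ding et al. (2019) construct bad local minima of wide smooth networks. None of these works gives a separation from gated networks.

### A.3 Mean-Field Dynamics

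The scaling is that of Chizat and Bach (2018) and Mei et al. (2018). Hajjar and Chizat (2022) study its symmetries. Mahankali et al. (2023) and Glasgow et al. (2025) control finite-width errors over long times. The idea of comparing a finite network with a symmetrized finite network appears in Zhou et al. (2026). We prove the comparison that we need directly.

## B. Reduction to Two Residuals

### B.1 Notation and Symmetry

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(\mathcal D)$, and $|\cdot|$ for Euclidean norms. Matrices and multilinear maps carry the operator norm. For an array $e=(e_j)_{j\le m}$, let

$$\|e\|_\infty=\max_j|e_j|,\qquad\|e\|_2^2=\frac1m\sum_j|e_j|^2 .$$

For $I\subset[d]$, let $\theta_I$ collect the entries of $w$ (and of $p$) indexed by $I$. Split $\theta=(\vartheta,\zeta)$, where $\vartheta=\theta_{S_+\cup S_-}$ and $\zeta$ contains all other parameters.

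Given the mask, every linear form in $x$ is a Rademacher sum. For fixed $R,r,\ell$, the Khintchine and Hölder inequalities therefore give

$$\sup_{|\theta|\le R}\big\|D^r\psi(\cdot;\theta)[e_1,\dots,e_r]\big\|_{L^\ell}\le C|e_1|\cdots|e_r|. \tag{5}$$

This dimension-free bound controls all Taylor remainders below. Define

$$\Psi_g(\theta)=\langle g,\psi(\cdot;\theta)\rangle,\qquad\Psi_h(\theta)=\langle h,\psi(\cdot;\theta)\rangle .$$

**Lemma B.1.** *The following holds on $|\theta|\le R$.*

*1) For $I\subset S$ and $0\le r\le|I|$, we have $\|D^r\Psi_h(\theta)\|\le C|\theta_I|^{|I|-r}$.*

*2) The function $\Psi_g$ is even in $\theta_{\{i\}}$ for each $i\in S$. Let $M(\zeta)$ be the symmetric matrix for which $\frac12\vartheta^\top M(\zeta)\vartheta$ is the form (4). Then*

$$\Psi_g=\tfrac12\vartheta^\top M\vartheta+O(|\vartheta|^4),\qquad\nabla_\vartheta\Psi_g=M\vartheta+O(|\vartheta|^3),$$

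$$\nabla_\zeta\Psi_g=O(|\vartheta|^2),\qquad\nabla^2\Psi_g=\mathrm{diag}(M,0)+O(|\vartheta|).$$

*For GLU, $\Psi_g$ equals the form (4) exactly.*

*Proof.* Flipping $x_i$ with $i\in S$ preserves $\mathcal D$ and $g$, and negates $h$. So $\Psi_g$ is even and $\Psi_h$ is odd in $\theta_{\{i\}}$. A partial derivative of $\Psi_h$ of order less than $|I|$ is still odd in $\theta_{\{i\}}$ for some $i\in I$. It therefore vanishes at $\theta_I=0$, and Taylor's formula gives 1).

Next, $\Psi_g=\frac\alpha2(\mathbb E_+\psi-\mathbb E_-\psi)$, where $\mathbb E_\pm$ conditions on the mask with label $\pm1$. This vanishes at $\vartheta=0$. For non-GLU, differentiating twice gives (4), and evenness gives the remainders. For GLU, the symmetry $x\mapsto-x$ and the identity $\phi(z)-\phi(-z)=z$ give

$$\mathbb E_\pm\psi=\tfrac v2\,\mathbb E_\pm[(p^\top x)(w^\top x)]=\tfrac v2\,(p_\pm^\top w_\pm+p_\perp^\top w_\perp).\qquad\blacksquare$$

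Fix a bijection between $S_+$ and $S_-$, and call the corresponding exchange of coordinates the *swap*. Let $\Gamma$ be the group consisting of:

- sign changes with an even number of flips in $S$, for which we set $\mathrm{sg}(Q)=1$;
- the swap composed with sign changes having an odd number of flips in $S$, for which we set $\mathrm{sg}(Q)=-1$.

The group preserves $\mathcal D$. It acts orthogonally on neurons by

$$Q(a,w,b)=(\mathrm{sg}(Q)a,Qw,b),\qquad Q(v,p,w)=(\mathrm{sg}(Q)v,Qp,Qw).$$

This action preserves the initial law and the splitting $(\vartheta,\zeta)$. It satisfies $\psi(x;Q\theta)=\mathrm{sg}(Q)\psi(Q^{-1}x;\theta)$. Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{g,h\}$.

**Lemma B.2.** *The functions $\Psi_g$ and $\Psi_h$ are $\Gamma$-invariant. For $Q$ uniform on $\Gamma$, we have $\mathbb E_Q\,\psi(\cdot;Q\theta)=\Pi\psi(\cdot;\theta)$.*

*Proof.* Both $g$ and $h$ satisfy $F\circ Q=\mathrm{sg}(Q)F$ for all $Q$, which gives the invariance. The group average is the orthogonal projection onto the space of all such $F$. The group is transitive on the unmasked inputs. It is also transitive on the masked inputs, because flipping coordinate $i_0$ does not change them. The space therefore has dimension two. $\blacksquare$

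### B.2 The Reference Dynamics

For an array $\bar\Theta$, write $\Pi f_{\bar\Theta}=c_1g+c_2h$ and $r_i=1-c_i$. Explicitly,

$$c_1=\frac1{\alpha m}\sum_j\Psi_g(\bar\theta_j),\qquad c_2=\frac1{(1-\alpha)m}\sum_j\Psi_h(\bar\theta_j).$$

The reference dynamics are

$$\bar\theta_j(t+1)=\bar\theta_j(t)+\eta\cdot\begin{cases}r_1\nabla\Psi_g(\bar\theta_j(t))&\text{(non-GLU)},\\ r_1\nabla\Psi_g(\bar\theta_j(t))+r_2\nabla\Psi_h(\bar\theta_j(t))&\text{(GLU)}.\end{cases} \tag{6}$$

They start at $\Theta(0)$, except that for GLU we set each $\bar w_{j,i_0}(0)=0$. By Lemma B.2 they are *equivariant*: replacing each $\theta_j(0)$ by $Q_j\theta_j(0)$, with arbitrary $Q_j\in\Gamma$, replaces $\bar\theta_j(t)$ by $Q_j\bar\theta_j(t)$.

Put $M_j=M(\bar\zeta_j(0))$. For GLU, $\|M_j\|=\mu:=\alpha/4$. For non-GLU, let $\mu$ be the maximum of $\frac\alpha2|a\,\mathbb E\sigma''(Z+b)|$ over the support of $(a,b)$. With high probability,

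$$\Big|\,\|M_j\|-\tfrac\alpha2|a_j\,\mathbb E\sigma''(Z+b_j)|\,\Big|\le d^{-2/5}\quad\text{for all }j. \tag{7}$$

Indeed, Hoeffding's inequality and a union bound give $|w_{j,\perp}|^2=1+O(d^{-0.45})$ for all $j$. Replacing $x_\perp$ by a Gaussian vector costs $O(d^{-1/2})$ by Lindeberg's method.

Set

$$T=d^{\nu/12},\qquad\rho_t=d^{-1/2}(1+\eta\mu)^t,\qquad H_j(t)=(r_1\nabla^2\Psi_g+r_2\nabla^2\Psi_h)(\bar\theta_j(t)).$$

We take $\eta\le1$ and $\eta\mu\le1/2$. If $\mu>0$, let $t_1$ be the first time at which $\rho_t\ge\delta$, for a small constant $\delta$ chosen in App. C. Then $t_1=O(\log d)$ and $\rho_{t_1}\le2\delta$. If $\mu=0$, let $t_1=0$.

**Proposition B.3.** *Let $\nu$ be as in Theorem 3.1. There is a constant $R$, independent of $\eta$, such that the following holds with high probability for every sufficiently small fixed $\eta$.*

*(a) $\|\bar\Theta(t)\|_\infty\le R$ for $t\le T$.*

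*(b) For $t<T$, each increment in (6) equals $\eta(r_1\nabla\Psi_g+r_2\nabla\Psi_h)+O(d^{-(1+\nu)/2})$.*

*(c) For $t<t_1$, we have $|\bar\vartheta_j(t)|\le C\rho_t$ and $\|H_j(t)-\mathrm{diag}(M_j,0)\|\le C\rho_t$.*

*(d) $\sum_{t_1\le t<T}\max_j\|H_j(t)\|\le C$.*

*(e) For non-GLU, $\min\{|\bar w_{j,+}(t)|,|\bar w_{j,-}(t)|\}\le Cd^{-1/2}$ for all $j$ and $t\le T$. If $\mu>0$, then also $|r_1|\le Ce^{-c(t-t_1)}$ for $t\ge t_1$.*

*(f) For GLU, $|r_1|+|r_2|\le Ce^{-c(t-t_1)}$ for $t\ge t_1$. For $t\ge t_1+C$, the Gram matrix of $\nabla\Psi_g(\bar\theta_j(t))$ and $\nabla\Psi_h(\bar\theta_j(t))$ is at least $cI$.*

## C. Proof of Proposition B.3

### C.1 Leaving the Plateau

**Lemma C.1.** *Let $\mu>0$. For small $\delta$, large $d$ and $t\le t_1$,*

$$|\bar\vartheta_j(t)|\le C\rho_t,\qquad|\bar\zeta_j(t)-\bar\zeta_j(0)|+|c_1|+|c_2|\le C\rho_t^2,\qquad|\bar\vartheta_j(t)-(I+\eta M_j)^t\bar\vartheta_j(0)|\le C\rho_t^3.$$

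*The constant $C$ is independent of $\eta$ and $\delta$, and the threshold for $\delta$ is independent of $\eta$.*

*Proof.* Choose a constant $A$ with $|\bar\vartheta_j(0)|\le A\rho_0$. Since $\|M_j\|\le\mu+d^{-2/5}$ and $t_1=O(\log d)$, we have $\|(I+\eta M_j)^{t-s}\|\le2\rho_t/\rho_s$ for $s\le t\le t_1$.

Suppose that $|\bar\vartheta_j(s)|\le3A\rho_s$ and $|\bar\zeta_j(s)-\bar\zeta_j(0)|\le1$ for all $j$ and all $s<t$. By Lemma B.1, at step $s$ we have $c_i=O(\rho_s^2)$, and the increment of $\bar\zeta_j$ is $O(\eta\rho_s^2)$. Since $\eta\sum_{s<t}\rho_s^2\le C\rho_t^2$, the bound on $\bar\zeta_j$ follows.

The increment of $\bar\vartheta_j$ is then $\eta M_j\bar\vartheta_j+O(\eta\rho_s^3)$. The accumulated error at time $t$ is at most $C\sum_{s<t}(\rho_t/\rho_s)\eta\rho_s^3\le C\rho_t^3$. For small $\delta$, this closes the induction. $\blacksquare$

Lemmas B.1 and C.1 give (c) for both models.

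### C.2 The non-GLU Model

**1) The case $\mu=0$.** Here $T\le d^{1/12}$ and $\|M_j\|\le d^{-2/5}$. While all $|\bar\vartheta_j|\le2A\rho_0$, the increments of $\bar\zeta_j$ are $O(1/d)$. Hence $\|\nabla^2\Psi_g\|=O(d^{-2/5})$, and $|\bar\vartheta_j|$ grows by a factor at most $1+Cd^{-2/5}$ per step. As $Td^{-2/5}\to0$, these bounds persist up to time $T$. This proves (a) and (e), and bounds the contribution of $\Psi_g$ to (d).

**2) The case $\mu>0$, up to time $t_1$.** By (4), $M_j$ equals $-\|M_j\|I$ on one of the blocks $S_\pm$. Call it the *weak block* of neuron $j$, and denote the weights on it by $w_j^\circ$.

By evenness, $\nabla_{w^\circ}\Psi_g$ vanishes at $w^\circ=0$. Its Jacobian in $w^\circ$ is $-\|M_j\|I+O(\rho_t)$. Therefore

$$|w_j^\circ(t+1)|\le(1+C\eta\rho_t)|w_j^\circ(t)|,$$

and so $|w_j^\circ(t)|\le Cd^{-1/2}$ for $t\le t_1$.

With high probability, a fixed positive fraction of the neurons has $\|M_j\|\ge\mu-d^{-2/5}$ and $|w_{j,\pm}(0)|\ge\rho_0$ on both blocks. By Lemma C.1, these neurons satisfy $\bar\vartheta_j^\top M_j\bar\vartheta_j\ge\mu\delta^2/2$ at time $t_1$. Every other neuron satisfies $\bar\vartheta_j^\top M_j\bar\vartheta_j\ge-C/d$. The remainder in $\Psi_g$ is $O(\delta^4)$. Fixing $\delta$ small, we obtain

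$$0<c_0\le c_1(t_1)\le\tfrac12,\qquad\|\bar\Theta(t_1)\|_\infty\le R_0,$$

with constants $c_0$ and $R_0$ independent of $\eta$.

**3) The case $\mu>0$, after time $t_1$.** We show by induction that $c_0\le c_1\le1$ and $\|\bar\Theta\|_\infty\le R$, for a constant $R$ specified below. Let $N=\|(\nabla\Psi_g(\bar\theta_j))_j\|_2$, and let a prime denote the next step. If $\eta$ is small in terms of $R$, Taylor's formula gives

$$\frac{\eta r_1N^2}{2\alpha}\le c_1'-c_1\le\frac{2\eta r_1N^2}{\alpha}\le r_1. \tag{8}$$

Since $\Psi_g$ is linear in $a$, Cauchy–Schwarz gives $\alpha c_1\le\|\bar\Theta\|_2N$. Consequently

$$\frac{\|\bar\Theta'\|_2}{\|\bar\Theta\|_2}\le1+\frac{\eta r_1N}{\|\bar\Theta\|_2}\le1+\frac{\eta r_1N^2}{\alpha c_1}\le\Big(\frac{c_1'}{c_1}\Big)^2 .$$

Thus $\|\bar\Theta\|_2\le R_1:=R_0/c_0^2$ and $N\ge\alpha c_0/R_1$. By (8),

$$0\le r_1'\le(1-\eta\gamma)r_1,\qquad\gamma:=\frac{\alpha c_0^2}{2R_1^2},\qquad\text{and hence}\qquad\eta\sum_{t\ge t_1}r_1\le\frac1\gamma. \tag{9}$$

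Neither $R_1$ nor $\gamma$ depends on $R$. It remains to bound individual neurons.

- If $\sigma'$ is bounded, then $|\nabla\Psi_g(\theta)|\le C(1+|\theta|)$ everywhere. By (9), $|\bar\theta_j|\le(1+R_0)e^{C/\gamma}$.
- If the entries of $\sqrt d\,w_j(0)$ are signs, neurons with the same initial $(|a|,b)$ keep equal norms. This is because $\Psi_g$ is invariant under sign changes of $w$, and under the swap combined with $a\mapsto-a$. With high probability each class holds a fixed fraction of the neurons, so $\|\bar\Theta\|_\infty\le CR_1$.

In either case we obtain a bound independent of $R$ and $\eta$. Take $R$ to be that bound, and then take $\eta$ small. This closes the induction and proves (a).

Evenness now gives $|w_j^\circ(t+1)|\le(1+C\eta r_1)|w_j^\circ(t)|$. Together with (9), this proves (e). Equation (9) also bounds the contribution of $\Psi_g$ to (d).

**4) The parity terms.** In all cases, (e) and Lemma B.1 give

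$$c_2=O(d^{-k/2}),\qquad|\nabla\Psi_h|=O(d^{-(k-1)/2}),\qquad\|\nabla^2\Psi_h\|=O(d^{-(k-2)/2}).$$

Since $\nu\le k-2$, this proves (b) and completes (d).

### C.3 The GLU Model

Here (b) holds by definition.

**1) Reduction to five variables.** The functions $\Psi_g$ and $\Psi_h$ are invariant under $\Gamma$ and under $(v,p)\mapsto(-v,-p)$. These maps carry every initial reference neuron to the neuron with $v=1$, $p=0$, $w_{i_0}=0$ and all other $w_i=d^{-1/2}$. It suffices to follow this one neuron.

Both functions are also invariant under permutations within $S_+$, within $S_-$ and within $[d]\setminus S$. They are further invariant under $(v,p,w)\mapsto(v,-Qp,Qw)$, where $Q$ is the swap composed with the flip of $i_0$. The common fixed subspace contains our neuron and is preserved by (6). With $d'=d-2k-1$, it has orthonormal coordinates $z=(v,q,u,p_0,s)$, where

$$w=u\,\frac{\mathbf 1_{S_+}+\mathbf 1_{S_-}}{\sqrt{2k}}+s\,\frac{\mathbf 1_{[d]\setminus S}}{\sqrt{d'}},\qquad p=q\,\frac{\mathbf 1_{S_+}-\mathbf 1_{S_-}}{\sqrt{2k}}+(-1)^{k+1}p_0\mathbf 1_{\{i_0\}}.$$

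Since $w_{i_0}=0$, only the entry $p_{i_0}$ of $p$ contributes to $\Psi_h$. Equations (4) and (1) give

$$c_1=\frac{vqu}4,\qquad c_2=vp_0G_d(u,s),\qquad G_d(u,s)=\int\sin^{2k}\!\Big(\frac{\tau u}{\sqrt{2k}}\Big)\cos^{d'}\!\Big(\frac{\tau s}{\sqrt{d'}}\Big)\frac{\omega(\tau)}{\tau^2}\,d\tau .$$

The recursion (6) is gradient descent on

$$\mathcal E_d(z)=\tfrac\alpha2(1-c_1)^2+\tfrac{1-\alpha}2(1-c_2)^2.$$

Define $G$ and $\mathcal E$ by replacing the cosine power with $e^{-\tau^2s^2/2}$. By dominated convergence, $G_d/u^{2k}\to G/u^{2k}$ uniformly on compact sets. The limit extends to a continuous, strictly positive function. So $G>0$ whenever $u\ne0$, and $G_d\ge0$ on any fixed compact set for large $d$. By (5), the convergence $G_d\to G$ also holds in $C^2$ on compact sets.

The initial point is $(1,0,\sqrt{2k/d},0,\sqrt{d'/d})$. By Lemma C.1, at time $t_1$ both $q$ and $u$ equal $\sqrt{k/2}\,\rho_{t_1}+O(\delta^3)+o(1)$. Up to that time, the increments $\eta(1-\alpha)r_2vG_d$ of $p_0$ are nonnegative. Hence $z(t_1)$ lies in the compact set

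$$\mathcal K=\{\tfrac12\le v\le2,\quad\delta\le q,u\le2\sqrt k\,\delta,\quad0\le p_0\le\delta,\quad|s|\le2\}.$$

Fix $\delta$ small enough that $v^2>q^2+p_0^2$ and $\mathcal E<\frac12$ on $\mathcal K$.

**2) Global convergence of the limiting flow.** The next proof is a scale-invariant form of Łojasiewicz's length argument.

**Lemma C.2.** *From every point of $\mathcal K$, the flow $\dot z=-\nabla\mathcal E(z)$ converges to a point with $\mathcal E=0$ and $v,u>0$.*

*Proof.* The flow exists for all time, because $|z(t)-z(0)|^2\le t\,\mathcal E(z(0))$. We first check that $c_1,c_2\ge0$ throughout.

- The quantity $v^2-q^2-p_0^2$ is conserved, so $v$ stays above a positive constant.
- At $u=0$ we would have $\mathcal E=\frac12$, so $u$ stays positive.
- At $q=0$ we have $\dot q>0$, and at $p_0=0$ we have $\dot p_0>0$.

Next, $q\,\partial_q\mathcal E=-\alpha c_1(1-c_1)$ and $p_0\,\partial_{p_0}\mathcal E=-(1-\alpha)c_2(1-c_2)$. Therefore

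$$|z|\,|\nabla\mathcal E|\ge c\;\mathrm{dist}\big((c_1,c_2),\{0,1\}^2\big).$$

Let $\mathcal E_\infty$ be the limit of $\mathcal E$ along the flow. View $\mathcal E$ as a function of $(c_1,c_2)$, and consider a corner $e\in\{0,1\}^2$. If $\mathcal E(e)>\mathcal E_\infty$, the trajectory eventually stays a positive distance from $e$. If $\mathcal E(e)\le\mathcal E_\infty$, then $c_1,c_2\ge0$ gives

$$\mathcal E-\mathcal E_\infty\le\mathcal E-\mathcal E(e)\le\tfrac12|(c_1,c_2)-e|^2.$$

So for all large times, $|z|\,|\nabla\mathcal E|\ge c\sqrt{\mathcal E-\mathcal E_\infty}$. Unless the flow is stationary, it follows that

$$\frac{|\dot z|}{|z|}=\frac{-\dot{\mathcal E}}{|z|\,|\nabla\mathcal E|}\le-C\frac d{dt}\sqrt{\mathcal E-\mathcal E_\infty}.$$

The right side is integrable. Hence $z$ is bounded, has finite length, and converges to a critical point. At that point $v>0$, and $u>0$ because $\mathcal E<\frac12$. The identities

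$$\partial_q\mathcal E=-\alpha r_1vu/4,\qquad\partial_{p_0}\mathcal E=-(1-\alpha)r_2vG \tag{10}$$

then force $r_1=r_2=0$. $\blacksquare$

**3) Discrete steps and finite $d$.** Let $z^*$ be the limit of the flow from a point of $\mathcal K$. By (10), which also holds for $\mathcal E_d$ and $G_d$, there is a ball around $z^*$ on which $|\nabla\mathcal E_d|^2\ge c\,\mathcal E_d$ for all large $d$.

Within this ball, a small gradient step multiplies $\mathcal E_d$ by at most $1-c\eta$ and has length at most $C\eta\sqrt{\mathcal E_d}$. The total length of the remaining steps is thus at most $C\sqrt{\mathcal E_d}$. So iterates that come close enough to $z^*$ stay in the ball and converge geometrically.

The flow comes this close in finite time. By convergence of Euler's method on finite intervals, so does gradient descent on $\mathcal E_d$, for all nearby starting points, all small $\eta$ and all large $d$. A finite cover of $\mathcal K$ makes the constants uniform.

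This proves (a), the decay in (f), and hence (d). Finally, the Jacobian of $(\Psi_g,\Psi_h)$ with respect to $(q,p_0)$ is $\mathrm{diag}(\alpha vu/4,(1-\alpha)vG_d)$. Its diagonal entries are bounded below on these balls, which proves the rest of (f). $\blacksquare$

## D. SGD Follows the Reference Dynamics

**Proposition D.1.** *Under the assumptions of Theorem 3.1, with high probability,*

$$\|\Theta(t)-\bar\Theta(t)\|_\infty+\|f_t-\Pi f_{\bar\Theta(t)}\|\le CT^{-3}=Cd^{-\nu/4}\qquad\text{for all }t\le T.$$

*Proof.* Put

$$\varepsilon=T^{-5},\qquad e_t=\Theta(t)-\bar\Theta(t),\qquad\Delta_t=f_{\bar\Theta(t)}-\Pi f_{\bar\Theta(t)} .$$

Both $m^{-1/2}$ and $\sqrt{d/B}$ are at most $T^{-6}$. So is $\|e_0\|_\infty$, which equals $0$ for non-GLU and $d^{-1/2}$ for GLU. The $\vartheta$-part of $e_0$ is zero. We work up to the first time at which $\|e_t\|_\infty>1$. The bounds below show that this time exceeds $T$.

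**1) Forcing terms.** Let $\mathcal F_j(\Theta)=\mathbb E[(y-f_\Theta)\nabla\psi(\cdot;\theta_j)]$. Write the two recursions as

$$\Theta(t+1)=\Theta(t)+\eta\mathcal F(\Theta(t))+N_t,\qquad\bar\Theta(t+1)=\bar\Theta(t)+\eta\mathcal F(\bar\Theta(t))+\bar N_t.$$

Here $N_t$ is the minibatch error. By Proposition B.3(b),

$$\bar N_{t,j}=\eta\,\mathbb E[\Delta_t\nabla\psi(\cdot;\bar\theta_j(t))]+O(\rho_0T^{-6}).$$

We claim that, with high probability,

$$\|\Delta_t\|+\|N_t\|_\infty+\|\bar N_t\|_\infty\le C\varepsilon,\qquad\text{and}\qquad\|N_t^\vartheta\|_\infty+\|\bar N_t^\vartheta\|_\infty\le C\rho_t\varepsilon\ \text{ for }t<t_1. \tag{11}$$

We use the Marcinkiewicz–Zygmund inequality. For independent centered vectors $U_1,\dots,U_n$ in a Hilbert space and $\ell\ge2$, it states that

$$\mathbb E\Big|\frac1n\sum_iU_i\Big|^\ell\le C_\ell\,n^{-\ell/2}\max_i\mathbb E|U_i|^\ell .$$

With $\ell$ large, Markov's inequality bounds polynomially many such averages simultaneously, at the cost of a factor $T$.

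For the minibatch error, condition on the past. Each summand has $L^\ell$ norm $O(\sqrt d)$, and its $\vartheta$-part has $L^\ell$ norm $O(1)$. Since $B^{-1/2}\le\rho_0T^{-6}$, the bounds on $N_t$ follow.

For $\Delta_t$, realize the initialization as $\theta_j(0)=Q_j\theta_j^*$, where $\Theta^*$ has the initial law and the $Q_j$ are independent and uniform on $\Gamma$. Condition on $\Theta^*$. By equivariance, this fixes $|\bar\theta_j(t)|$, $|\bar\vartheta_j(t)|$ and $\Pi f_{\bar\Theta(t)}$. By Lemma B.2, $\Delta_t$ is then an average of $m$ independent centered elements of $L^2(\mathcal D)$ of bounded norm. Hence $\|\Delta_t\|\le C\varepsilon$, which also bounds $\bar N_t$.

For the $\vartheta$-part, split functions into even and odd parts under the flip of all $2k$ coordinates of $S_+\cup S_-$. This flip fixes $g$ and $h$, and acts on a neuron as $\vartheta\mapsto-\vartheta$. The odd part of $\psi$ has norm $O(|\vartheta|)$, so the same argument gives $\|\Delta_t^{\rm odd}\|\le C\rho_t\varepsilon$ for $t<t_1$. The even part of $\nabla_\vartheta\psi$ also has norm $O(|\vartheta|)$. Therefore

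$$|\mathbb E[\Delta_t\nabla_\vartheta\psi]|\le C\rho_t\|\Delta_t\|+C\|\Delta_t^{\rm odd}\|\le C\rho_t\varepsilon .$$

This proves (11).

**2) Linearization.** By (5), the first two derivatives of $\mathcal F$ are bounded as multilinear maps for $\|\cdot\|_\infty$ on $\|\Theta\|_\infty\le R+1$. Moreover,

$$D\mathcal F(\bar\Theta(t))=\mathrm{diag}_j\big(H_j(t)+O(\varepsilon)\big)-\mathcal J,\qquad(\mathcal Je)_j=\mathbb E\Big[\nabla\psi(\cdot;\bar\theta_j)\,\frac1m\sum_l\nabla\psi(\cdot;\bar\theta_l)^\top e_l\Big].$$

The operator $\mathcal J$ is symmetric and positive semidefinite for $\|\cdot\|_2$, and $\|\mathcal Je\|_\infty\le C\|e\|_2$. This constant depends on $R$ but not on $\eta$. So $I-\eta\mathcal J$ is nonexpansive for $\|\cdot\|_2$ when $\eta$ is small.

For $\xi\in(0,1]$, define $\|e\|_{(\xi)}=\|e\|_2+\xi\|e\|_\infty$. For any matrices $V_j$ we obtain

$$\|(I-\eta\mathcal J+\eta\,\mathrm{diag}_jV_j)e\|_{(\xi)}\le\big(1+\eta\max_j\|V_j\|+C\xi\big)\|e\|_{(\xi)}. \tag{12}$$

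The same bound holds when $\mathcal J$ is compressed to the $\vartheta$-variables or to the $\zeta$-variables.

**3) Up to time $t_1$.** Skip this step if $t_1=0$. The population loss is invariant under negating all the $\vartheta_j$ at once. So the off-diagonal blocks $\partial_\zeta\mathcal F^\vartheta$ and $\partial_\vartheta\mathcal F^\zeta$ vanish when all $\vartheta_j=0$. They are therefore $O(\max_j|\vartheta_j|)$ for $\|\cdot\|_\infty$.

Let $\xi$ be a small constant, and set

$$X_t=\|e_t^\zeta\|_{(\xi)},\qquad Y_t=\|e_t^\vartheta\|_{(\xi)}/\rho_t,\qquad E_t=X_t+\xi^2Y_t.$$

Suppose that $E_t\le\xi^5$. Then $\|e_t\|_\infty\le2\xi^2$ and $\|e_t^\vartheta\|_\infty\le\rho_t$. On the segment from $\bar\Theta(t)$ to $\Theta(t)$, the off-diagonal blocks of $D\mathcal F$ are thus $O(\rho_t)$. The diagonal blocks differ by $O(\xi^2)$ from their values at $\bar\Theta(t)$. Combining (11), (12) and Proposition B.3(c), we get for large $d$

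$$\begin{aligned}X_{t+1}&\le(1+C\xi+C\rho_t)X_t+C\rho_t^2Y_t/\xi+C\varepsilon,\\ Y_{t+1}&\le(1+C\xi+C\rho_t)Y_t+CX_t/\xi+C\varepsilon.\end{aligned}$$

In the second line, the growth factor $1+\eta\|M_j\|\le1+\eta\mu+o(1)$ is cancelled by $\rho_{t+1}/\rho_t=1+\eta\mu$. The constants do not depend on $\xi$. Hence

$$E_{t+1}\le(1+C\xi+C\rho_t/\xi^3)E_t+C\varepsilon.$$

Since $\sum_{t<t_1}\rho_t\le C$ and $t_1\le C\log d$, it follows that $E_t\le C_\xi\,d^{C\xi}\varepsilon\log d$. Choose $\xi$ so that $C\xi<\nu/12$. Then $E_t=o(T^{-4})$. This closes the induction and gives $\|e_t\|_\infty=o(T^{-4})$ for $t\le t_1$.

**4) From time $t_1$ to time $T$.** Now let $E_t=\|e_t\|_{(1/T)}$, and suppose that $E_t\le T^{-3}$. The Taylor remainder of $\mathcal F$ is at most

$$C\|e_t\|_\infty^2\le CT^2E_t^2\le CE_t/T .$$

By (11) and (12),

$$E_{t+1}\le\big(1+\eta\max_j\|H_j(t)\|+C/T\big)E_t+C\varepsilon .$$

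By Proposition B.3(d), the product of these factors is bounded. Thus $E_t\le C(E_{t_1}+T\varepsilon)\le CT^{-4}$, which closes the induction. Finally, $\|e_t\|_\infty\le TE_t\le CT^{-3}$ and $\|f_t-\Pi f_{\bar\Theta(t)}\|\le C\|e_t\|_\infty+\|\Delta_t\|$. $\blacksquare$

## E. Proofs of the Main Results

### E.1 Proof of Theorem 3.1

By Proposition D.1, $f_t=c_1g+c_2h+O(d^{-\nu/4})$ in $L^2(\mathcal D)$.

For GLU, Proposition B.3(f) gives $|r_1|+|r_2|\le d^{-\nu/4}$ once $t\ge C\log d$. This proves 1).

For non-GLU, $c_2=O(d^{-k/2})$. Restricting the loss to the unmasked inputs gives

$$\mathcal L_{\mathcal D}(f_t)\ge\tfrac12\|h\|^2-\langle h,f_t\rangle\ge\tfrac{1-\alpha}2-Cd^{-\nu/4}. \tag{13}$$

This proves 2). $\blacksquare$

### E.2 Proof of Corollary 4.1

The bound on $\lambda_{\max}$ follows from (5). For $F=\gamma_1g+\gamma_2h$,

$$\langle F,K_tF\rangle=\frac1m\sum_j\big|\gamma_1\nabla\Psi_g(\theta_j(t))+\gamma_2\nabla\Psi_h(\theta_j(t))\big|^2 .$$

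At $t=0$, Lemma B.1 with $I=S$ gives $|\nabla\Psi_h|\le Cd^{-k}$. This proves 1). Part 2) follows from Propositions B.3(f) and D.1.

For non-GLU, Propositions B.3(e) and D.1 show that every neuron has a block of weights of norm at most $Cd^{-\beta}$. By Lemma B.1,

$$|\nabla\Psi_h(\theta_j(t))|\le Cd^{-\beta(k-1)},\qquad|\mathbb E[h(x)\,\sigma(w_j(t)^\top x+b_j(t))]|\le Cd^{-\beta k}.$$

The first bound controls $\Lambda_t$. By the first inequality in (13), a readout with loss at most $(1-\alpha)/4$ has correlation at least $(1-\alpha)/4$ with $h$. The second bound then completes 3).

Part 4) follows from the decay of $r_1$ in Proposition B.3(e), together with Proposition D.1. $\blacksquare$

### E.3 Proof of Corollary 5.1

Fresh samples were used only to bound $N_t$ in (11). The loss and each coordinate of $\mathcal F_j$ are averages, over neurons, of expectations that involve at most two neurons. On the ball of radius $R+1$, the integrands are bounded by $d^{O(1)}$ and are $d^{O(1)}$-Lipschitz in these two neurons.

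Apply Hoeffding's inequality on a net of pairs of neurons of cardinality $\exp(O(d\log d))$. For $n\ge d^C$, with high probability, the empirical loss and the empirical field differ from their population versions by at most $d^{-(1+\nu)/2}=\rho_0T^{-6}$, uniformly over $\|\Theta\|_\infty\le R+1$. This gives the bounds on $N_t$ in (11) and the bound on the generalization gap. The rest of the argument is unchanged. $\blacksquare$
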